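# When Mountain Climbing Is Global: A Gaussian-Width Threshold for Random Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local methods often return globally optimal solutions of indefinite quadratic optimization (QO) problems whose relaxation bounds are far from tight. In this paper, we give a condition that explains this in a Gaussian model. The Hessian is a shift $\lambda I+W$ of a matrix from the Gaussian orthogonal ensemble, the linear term is an independent Gaussian vector, and the feasible region is an arbitrary compact convex set containing the origin. We associate a Gaussian width $w$ with this region. If $\lambda$ exceeds $2w$ by a fixed factor, then the problem has exactly one KKT point, except with probability exponentially small in $\lambda^2$. So, mountain climbing converges to the global minimizer from every starting point, even when almost half of the eigenvalues are negative. For polytopes of bounded radius, the threshold is sharp in expectation: below it, the expected number of KKT points is exponential in $w^2$. We also give a test, requiring no knowledge of $w$, that recognizes a KKT point as globally optimal with exponentially small error probability in this model. The proofs rest on an exact formula that counts the KKT points of the non-convex problem through the solution of a convex one.

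**Key words:** Quadratic Optimization, Mountain Climbing, Random Instances, Gaussian Width, Kac–Rice Formula

## 1. Introduction

Indefinite quadratic objectives appear in portfolio selection, clustering, assignment, and evolutionary game theory. At large scale, such problems are usually handed to a local method. It is therefore important to know when the output of a local method can be trusted.

We consider the quadratic optimization problem

$$\min_{x\in\mathcal X}\ f(x):=x^\top Qx+2c^\top x, \tag{QO}$$

where $\mathcal X\subseteq\mathbb R^n$ is compact and convex and $Q$ is symmetric. We call $x\in\mathcal X$ a *KKT point* if $-(Qx+c)$ lies in the normal cone of $\mathcal X$ at $x$. Over polytopes, (QO) is NP-hard with a single negative eigenvalue (Pardalos and Vavasis 1991). Finding a local minimizer is also NP-hard in general (Ahmadi and Zhang 2022).

Computational experience is more encouraging. Khademi and Marandi reformulate (QO) as a bi-convex problem and then as an adjustable robust optimization problem. They obtain lower bounds from decision rules, and feasible solutions from the mountain climbing procedure of Konno (1976). Their general test matrices have random eigenvectors. When 90% of the eigenvalues are positive, different local searches usually reach the same value, while the optimality gaps of the larger instances remain in the hundreds of percent. This suggests a regime in which (QO) is far from convex and yet has no spurious solutions.

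We establish such a regime in the following model, which also has uniformly random eigenvectors.

ASSUMPTION 1. *The set $\mathcal X$ is deterministic, compact, and convex, and $0\in\mathcal X$. We have $Q=\lambda I_n+W$, where $\lambda>0$ and $W$ is symmetric with independent entries $W_{ij}\sim N(0,1)$ for $i<j$ and $W_{ii}\sim N(0,2)$. The vector $c\sim N(0,I_n)$ is independent of $W$.*

The spectrum of $Q$ asymptotically fills $[\lambda-2\sqrt n,\lambda+2\sqrt n]$, so convexity requires $\lambda$ to be about $2\sqrt n$ or more. We show that, for uniqueness of the KKT point, $\sqrt n$ can be replaced by

$$w:=\mathbb E\,\max_{x\in\mathcal X}\frac{g^\top x}{\sqrt{1+\|x\|^2}},\qquad g\sim N(0,I_n). \tag{1}$$

Earlier work on random QO treats particular feasible regions. On the simplex, Chen et al. (2013) and Chen (2026) study models whose minimizers are very sparse. For shifted Gaussian matrices on the simplex and the orthant, a transition at $\lambda=\sqrt{2n}$ was predicted in physics (Diederich and Opper 1989, Bunin 2017), and Akjouj et al. (2023) analyze the convex range rigorously. Montanari and Richard (2016) optimize a Gaussian quadratic form over non-negative unit vectors, asymptotically, by message passing. Bandeira et al. (2020) show that the natural semi-definite relaxation does not certify this value.

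Another line of research counts critical points of random functions by the Kac–Rice formula. The collapse of their number is known as topology trivialization (Fyodorov 2004, Fyodorov and Le Doussal 2014). It has been studied for spherical spin glasses (Belius et al. 2022, Huang and Sellke 2023) and for empirical risk minimization (Montanari and Saeed 2026). These works use rotational symmetry to reduce the count to a few parameters, and a general polytope has no such symmetry.

For convex problems, transitions over arbitrary convex sets are well understood (Amelunxen et al. 2014, Thrampoulidis et al. 2015). We borrow two ideas from that theory. One is to compare a Gaussian matrix with a Gaussian vector. The other is to sum over all faces by one change of variables, as in Steiner formulas (McCoy and Tropp 2014). We are not aware of an earlier trivialization theorem for arbitrary convex feasible regions.

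Our contribution is three-fold, and all results hold under Assumption 1. First, we prove an exact formula for the expected number of KKT points over a polytope. The polytope enters the formula only through the solution of a strictly convex problem with a Gaussian linear term.

Second, we show that if $2w\le(1-\varepsilon)\lambda$ and $\lambda$ is large, then (QO) has exactly one KKT point with probability at least $1-e^{-\kappa\lambda^2}$. The constants depend only on $\varepsilon$, and not on the dimension or the number of constraints. If instead $\lambda\le(1-\varepsilon)2w$ and $\mathcal X$ is a polytope of bounded radius, then the expected number of KKT points is exponential in $w^2$.

Third, we derive consequences for mountain climbing. Above the threshold, it converges to the global minimizer for every decomposition of $Q$ and every starting point; we do not bound the total number of iterations. We also give a statistical test for the global optimality of a KKT point.

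The paper proceeds as follows. Section 1.1 fixes the notation. Section 2 derives the counting formula, and Section 3 establishes the threshold. Section 4 treats mountain climbing and the optimality test. Section 5 specializes the results to familiar feasible regions, including ones in standard form, and Section 6 concludes.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, $e_1$ for the first unit vector, and $\lambda_{\min}(B)$ for the smallest eigenvalue of $B$. A matrix of order zero has determinant $1$ and smallest eigenvalue $+\infty$. A matrix of order $d$ distributed like $W$ is called a GOE matrix and is denoted by $W_d$. We set

$$s(x):=\sqrt{1+\|x\|^2},\qquad R:=\max_{x\in\mathcal X}s(x),\qquad \omega(g):=\max_{x\in\mathcal X}\frac{g^\top x}{s(x)},$$

so that $w=\mathbb E\,\omega(g)$. The number of KKT points is $N$. The letters $C$ and $\kappa$ denote positive constants that depend only on $\varepsilon$ and may change from line to line.

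We use Gaussian concentration in the following form: a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. In particular, this applies to $\omega$ and $-\omega$.

## 2. A Convex Reformulation of the Number of KKT Points

In this section, $\mathcal X$ is a polytope. Each $x\in\mathcal X$ lies in the relative interior of one face $G$. Let $T$ be the linear subspace parallel to $G$, and let $d:=\dim T$. The normal cone $N_G$ is a full-dimensional subset of $T^\perp$. We denote the restriction of the quadratic form $Q$ to $T$ by $Q_T$, and the projection of $x$ onto $T$ by $x_T$.

We first homogenize the problem. Let $\zeta\sim N(0,2)$ be independent of the data, write $s=s(x)$, and set

$$\tilde Q:=\begin{pmatrix}\lambda+\zeta&c^\top\\ c&Q\end{pmatrix},\qquad \tilde x:=\begin{pmatrix}1\\x\end{pmatrix},\qquad \hat x:=\frac{\tilde x}{s}.$$

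Then $\tilde Q-\lambda I_{n+1}$ is a GOE matrix, and

$$\hat x^\top\tilde Q\hat x=\frac{f(x)+\lambda+\zeta}{1+\|x\|^2}. \tag{2}$$

A *pair* is a point $\xi=(x,\tilde\nu)$ with $x\in\mathcal X$ and $\tilde\nu=(\nu_0,\nu)\in\mathbb R\times N_G$. The pairs of each face carry $(n+1)$-dimensional Lebesgue measure $d\xi$. A *KKT pair* is a pair with $\tilde Q\tilde x=-\tilde\nu$, so KKT pairs correspond one-to-one to KKT points. For any pair, let

$$\alpha:=-\frac{\tilde\nu^\top\tilde x}{s^2},\qquad \beta:=\frac{\|x_T\|^2}{s^2},\qquad \gamma:=\frac{\alpha\beta}{1-\beta}.$$

For a KKT pair, $\alpha$ equals the Rayleigh quotient (2).

Next, for $\mu>0$, consider the strictly convex problem

$$\min_{x\in\mathcal X}\ \mu\,s(x)-g^\top x, \tag{CO}$$

and the map

$$\xi\ \mapsto\ \tilde g=(g_0,g):=\frac{\mu\tilde x+\tilde\nu}{s}. \tag{3}$$

The last $n$ equations of (3) are the optimality conditions of (CO). Hence, every $\tilde g\in\mathbb R^{n+1}$ comes from exactly one pair: $x$ is the minimizer of (CO), and $\tilde\nu=s\tilde g-\mu\tilde x$.

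Let $\mathbb P_\mu$ and $\mathbb E_\mu$ refer to the following experiment. Draw $\tilde g\sim N(0,I_{n+1})$ and let $\xi$ be its pair. Then draw a fresh GOE matrix $W_d$, and set

$$M:=\lambda I_d+W_d-\gamma e_1e_1^\top,\qquad D:=\operatorname{Diag}\big(\sqrt{1-\beta},1,\dots,1\big).$$

THEOREM 1. *Let Assumption 1 hold, and let $\mathcal X$ be a polytope. For every $\mu>0$ and every non-negative measurable function $h$,*

$$\mathbb E\sum_{\text{KKT pairs }\xi}h\big(\xi,\lambda_{\min}(Q_T)\big)=\frac1{\sqrt2}\,\mathbb E_\mu\!\left[\frac{|\det M|}{\mu^{d}}\;e^{\frac{(\mu-\alpha)^2}{2}-\frac{(\lambda-\alpha)^2}{4}}\;h\big(\xi,\lambda_{\min}(DMD)\big)\right]. \tag{4}$$

*Proof.* Fix a face and condition on $W$. Almost surely, $Q_T$ is non-singular. A pair $\xi$ of this face is a KKT pair exactly when

$$c=-Qx-\nu,\qquad \zeta=-\nu_0-\lambda-c^\top x.$$

The map from $\xi$ to this value of $(c,\zeta)$ is injective and has Jacobian $|\det Q_T|$. For fixed $x$ and $W$, the map $(c,\zeta)\mapsto\tilde Q\tilde x$ preserves volume. So, the density of $(c,\zeta)$ at the value above is the conditional density of $\tilde Q\tilde x$ at $-\tilde\nu$ given $W$. Changing variables and averaging over $W$, the left-hand side of (4) becomes

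$$\sum_G\int p_x(-\tilde\nu)\ \mathbb E\big[|\det Q_T|\,h\ \big|\ \tilde Q\tilde x=-\tilde\nu\big]\,d\xi, \tag{5}$$

where $p_x$ is the density of $\tilde Q\tilde x$.

Write $\tilde\nu/s=-\alpha\hat x+v$ with $v\perp\hat x$. Since $\tilde Q\hat x\sim N(\lambda\hat x,\,I+\hat x\hat x^\top)$, we have

$$p_x(-\tilde\nu)=\frac{1}{\sqrt2\,(\sqrt{2\pi}\,s)^{n+1}}\exp\left(-\frac{\|v\|^2}2-\frac{(\lambda-\alpha)^2}4\right). \tag{6}$$

We now find the conditional law of $Q_T$. Let $P:=I-\hat x\hat x^\top$, and identify $u\in T$ with $(0,u)$. Under the conditioning, $u^\top\tilde Q\hat x=0$, so

$$u^\top Qu=(Pu)^\top\tilde Q(Pu)-\alpha\,(u^\top\hat x)^2.$$

The restriction of $\tilde Q-\lambda I$ to $\hat x^\perp$ is a GOE matrix independent of $\tilde Q\hat x$. Choose an orthonormal basis $u_1,\dots,u_d$ of $T$ with $x_T\in\mathbb Ru_1$. The vectors $Pu_i$ are orthogonal, with lengths $\sqrt{1-\beta},1,\dots,1$. Therefore, $Q_T$ is conditionally distributed as $DMD$, whose determinant is $(1-\beta)\det M$.

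Finally, we compute the Jacobian of (3). The component of $\tilde g$ in $T$ is $\mu x_T/s$. It does not depend on $\tilde\nu$, and its derivative along the face is $(\mu/s)(I_d-x_Tx_T^\top/s^2)$. The derivative of the remaining component with respect to $\tilde\nu$ is $I_{n+1-d}/s$. As $\tilde g=(\mu-\alpha)\hat x+v$, the density of $\xi$ under $\mathbb P_\mu$ is

$$\frac{\mu^d(1-\beta)}{(\sqrt{2\pi}\,s)^{n+1}}\exp\left(-\frac{\|v\|^2}2-\frac{(\mu-\alpha)^2}2\right). \tag{7}$$

Dividing (6) by (7) and substituting into (5) completes the proof. □

The sum over all faces has become a single expectation, and the parameter $\mu$ is free. The next lemma records what the condition $0\in\mathcal X$ implies for (CO).

LEMMA 1. *Let $0\in\mathcal X$, let $\xi$ be a pair with $\alpha>0$, and let $\tilde g$ be given by (3). Then*

$$\mu(1-\beta)\ge\alpha+\frac{g_0}{s}\qquad\text{and}\qquad 0\le\gamma\le2\mu+\frac{4g_0^2}{\alpha}.$$

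*Moreover, if $|g_0|\le\alpha$, then $\omega(g)^2\le\mu(\mu-\alpha+|g_0|)$.*

*Proof.* Let $m:=\nu^\top x/s^2$ and $\bar\beta:=\|x\|^2/s^2=1-1/s^2$. We have $\beta\le\bar\beta$, and $m\ge0$ because $0\in\mathcal X$. Computing $\tilde g^\top\hat x$ in two ways gives

$$\mu-\alpha=\frac{g_0}s+\mu\bar\beta+m,\qquad\text{that is,}\qquad\frac{\mu}{s^2}=\alpha+\frac{g_0}s+m. \tag{8}$$

The first inequality follows from $1-\beta\ge1/s^2$. If $g_0/s\ge-\alpha/2$, it yields $\gamma\le\alpha/(1-\beta)\le2\mu$. Otherwise, $s\le2|g_0|/\alpha$, and $\gamma\le\alpha s^2\le4g_0^2/\alpha$.

Now, let $|g_0|\le\alpha$. Then (8) gives $s^2m\le\mu$. Every $y\in\mathcal X$ satisfies $\nu^\top y\le\nu^\top x$, so

$$g^\top y\le\mu\sqrt{\bar\beta}\,\|y\|+sm\le s(y)\sqrt{\mu^2\bar\beta+s^2m^2}.$$

Hence, $\omega(g)^2\le\mu(\mu\bar\beta+m)=\mu(\mu-\alpha-g_0/s)$. □

## 3. The Threshold

We need three estimates for the matrix $M$, which are proved in Appendix A.

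LEMMA 2. *Let $d\ge0$ and $\gamma\in\mathbb R$ be fixed, and let $M=\lambda I_d+W_d-\gamma e_1e_1^\top$.*

*(a) Let $U\subseteq\mathbb R^d$ be a compact set of unit vectors, let $\phi$ be continuous on $U$, and let $t>0$. With probability at least $1-e^{-t^2/4}$,*

$$\max_{u\in U}\{\phi(u)-u^\top W_du\}\le\mathbb E\max_{u\in U}\{\phi(u)+2g^\top u\}+t.$$

*In particular, if $\theta>0$ and $\theta\ge\gamma$, then $\lambda_{\min}(M)\ge\lambda-\theta-d/\theta-2-t$ with at least this probability.*

*(b) If $\mu>\sqrt d$ and $z:=d/\mu^2$, then*

$$\mu^{-2d}\,\mathbb E(\det M)^2\le\frac{3(1+|\gamma|)^2\sqrt{d+1}}{(1-z)^{5/2}}\exp\left(\frac{\lambda^2z}{1+z}-d\right).$$

*(c) If $k:=d-3>\lambda^2/4$, then*

$$(\mathbb E|\det M|)^2\ge\frac{k!}4\exp\left(\frac{\lambda^2}2-\frac{\lambda^2}{k-\lambda^2/4}\right).$$

### 3.1. KKT Points with a Positive Rayleigh Quotient

We first show that a KKT point with a clearly positive value of $\alpha$ is unlikely to be a saddle point. Part (a) below makes no assumption on $w$.

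PROPOSITION 1. *Let Assumption 1 hold, let $\mathcal X$ be a polytope, let $\varepsilon\in(0,1)$, and let $\lambda\ge C$.*

*(a) The expected number of KKT points with $\alpha\ge\varepsilon\lambda$ and $\lambda_{\min}(Q_T)<\varepsilon^3\lambda/200$ is at most $e^{-\kappa\lambda^2}$.*

*(b) If $2w\ge(1-\varepsilon^2/20)\lambda$, then the expected number of KKT points with $\alpha\ge\varepsilon\lambda$ is at most $e^{-\kappa\lambda^2}$.*

*Proof.* We sort the pairs with $\alpha\ge\varepsilon\lambda$ into classes by the integers $j:=\lfloor\alpha\rfloor$ and $d$. For large $\lambda$, we have $j\ge\varepsilon\lambda/2\ge1$. For the class $(j,d)$, we apply Theorem 1 with

$$\rho:=\sqrt{j^2+4d},\qquad \mu:=\frac{\rho+j}2.$$

Then $\mu(\mu-j)=d$. So, $z:=d/\mu^2$ satisfies $1-z=j/\mu\ge1/\rho$ and $z/(1+z)=(\rho-j)/(2\rho)$. Direct substitution gives the identity

$$\frac{\lambda^2z}{1+z}-d+(\mu-j)^2-\frac{(\lambda-j)^2}2=-\frac{j(\rho-\lambda)^2}{2\rho}. \tag{9}$$

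Within the class, $(\mu-\alpha)^2\le(\mu-j)^2+1$ and $(\lambda-\alpha)^2\ge(\lambda-j)^2-2\lambda$. Moreover, $0\le\gamma\le2\rho+4g_0^2$ by Lemma 1.

Let $\mathcal E$ be any condition on the two arguments of $h$ that includes membership in the class. The Cauchy–Schwarz inequality in (4), Lemma 2(b), and (9) give

$$\mathbb E\,\#\{\text{KKT pairs satisfying }\mathcal E\}\le C\rho^3e^{\lambda/2}\exp\left(-\frac{j(\rho-\lambda)^2}{4\rho}\right)\mathbb P_\mu(\mathcal E)^{1/2}. \tag{10}$$

Set $\delta:=\varepsilon^2/100$. If $|\rho-\lambda|>\delta\lambda$, then $(\rho-\lambda)^2/\rho\ge\delta^2\max\{\rho,\lambda\}/4$. Thus, the right-hand side of (10) is at most

$$C\rho^3e^{\lambda/2}\exp\big(-\varepsilon\delta^2\lambda\max\{\rho,\lambda\}/32\big).$$

For $r\ge1$, at most $2r^3$ classes have $\rho\le r$. Hence, these classes contribute at most $e^{-\kappa\lambda^2}$ in total.

There remain $O(\lambda^3)$ classes with $|\rho-\lambda|\le\delta\lambda$. By (10), it suffices to show that $\mathbb P_\mu(\mathcal E)\le e^{-\kappa\lambda^2}$ for each of them, where $\mathcal E$ is the condition in (a) or (b). These classes satisfy

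$$j^2\ge25\delta\lambda^2,\qquad \delta\lambda\le j/2,\qquad j\le\mu\le\rho\le2\lambda.$$

We may assume $|g_0|\le\delta\lambda$, since this fails with probability at most $2e^{-\delta^2\lambda^2/2}$.

(a) By Lemma 1, $\mu(1-\beta)\ge\alpha-\delta\lambda\ge j/2$. Therefore, $1-\beta\ge\varepsilon/8$ and

$$\gamma=\frac\alpha{1-\beta}-\alpha\le\mu-\alpha+\frac{\mu\delta\lambda}{\alpha-\delta\lambda}\le\mu-j+\frac{4\delta\lambda^2}j\le\mu-\frac j2=\frac\rho2.$$

For $\theta:=\rho/2$, we have

$$\theta+\frac d\theta=\rho-\frac{j^2}{2\rho}\le\lambda-5\delta\lambda.$$

Lemma 2(a) with $t=\delta\lambda/2$ shows that $\lambda_{\min}(M)\ge4\delta\lambda$, except with probability $e^{-\delta^2\lambda^2/16}$. When this bound holds, $\lambda_{\min}(DMD)\ge4\delta\lambda(1-\beta)\ge\varepsilon^3\lambda/200$.

(b) By Lemma 1, every pair of the class with $|g_0|\le\delta\lambda$ satisfies

$$\omega(g)^2\le\mu(\mu-j+\delta\lambda)\le\frac{\rho^2-j^2}4+2\delta\lambda^2\le(1-14\delta)\frac{\lambda^2}4.$$

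The hypothesis reads $w\ge(1-5\delta)\lambda/2$, so $\omega(g)\le(1-7\delta)\lambda/2\le w-\delta\lambda$. This event has probability at most $e^{-\delta^2\lambda^2/2}$. □

### 3.2. Above the Threshold

When $\lambda$ exceeds $2w$, small values of $\alpha$ are unlikely to occur at all.

PROPOSITION 2. *Let Assumption 1 hold, let $\varepsilon\in(0,1)$ and $\lambda\ge C$, and suppose $2w\le(1-\varepsilon)\lambda$.*

*(a) With probability at least $1-e^{-\kappa\lambda^2}$, we have $\hat x^\top\tilde Q\hat x\ge\varepsilon\lambda/2$ for all $x\in\mathcal X$.*

*(b) If $\mathcal X$ is a polytope, then the expected number of KKT points with $\alpha<\varepsilon\lambda/12$ is at most $R^2e^{-\kappa\lambda^2}$.*

*Proof.* The function $\tilde\omega(\tilde g):=\max_{x\in\mathcal X}\tilde g^\top\hat x$ is $1$-Lipschitz, and its mean is at most $w+1$. Part (a) follows from Lemma 2(a) with $U=\{\hat x:x\in\mathcal X\}$, $\phi=0$, and $t=\varepsilon\lambda/4$.

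For (b), fix $d$ and take $\mu:=\max\{\lambda/2,\sqrt{d+1}\}$. With $z=d/\mu^2$, we have $1-z\ge\mu^{-2}$ and

$$\frac{\lambda^2z}{1+z}-d\le\frac{\lambda^2}2-\mu^2+1.$$

This is immediate if $\mu^2=d+1$. If $\mu=\lambda/2$, it holds because $z/(1+z)-z/4$ increases on $[0,1]$. We also have $|\gamma|\le|\alpha|R^2$ and

$$\frac{\lambda^2}4-\frac{\mu^2}2+\frac{(\mu-\alpha)^2}2-\frac{(\lambda-\alpha)^2}4=\frac{\alpha^2}4-\alpha\Big(\mu-\frac\lambda2\Big). \tag{11}$$

By Theorem 1 and Lemma 2(b), the faces of dimension $d$ contribute at most

$$CR^2\mu^3\ \mathbb E_\mu\Big[(1+|\alpha|)\,e^{\alpha^2/4-\alpha(\mu-\lambda/2)}\,\mathbf 1\{\alpha<\varepsilon\lambda/12\}\Big]. \tag{12}$$

Let $q:=\lambda/2-w-2$ and $r:=\mu-w-2$. For large $\lambda$, we have $r\ge q\ge\varepsilon\lambda/3$ and $r\ge2\varepsilon\mu/3$. Since $\mu-\alpha=\tilde g^\top\hat x\le\tilde\omega(\tilde g)$, Gaussian concentration gives

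$$\mathbb P_\mu(\alpha\le a+1)\le e^{-(r-a)^2/2}\qquad\text{for all }a\le r.$$

If $a\le\varepsilon\lambda/12$, then $a\le q/4$, and

$$\frac{a^2}4-a\Big(\mu-\frac\lambda2\Big)-\frac{(r-a)^2}2=-\frac{r^2}2+aq-\frac{a^2}4\le-\frac{r^2}4-\frac{a^2}4.$$

Splitting the range of $\alpha$ into unit intervals, we see that (12) is at most $CR^2\mu^3e^{-\varepsilon^2\mu^2/9}$. Summing over $d$ proves (b). □

We can now state the main result. The passage from local information to uniqueness uses a degree argument that is standard for variational inequalities (Facchinei and Pang 2003).

THEOREM 2. *For every $\varepsilon\in(0,1)$, there are $C,\kappa>0$ with the following property. If Assumption 1 holds, $\lambda\ge C$, and $2w\le(1-\varepsilon)\lambda$, then*

$$\mathbb P(N=1)\ge1-e^{-\kappa\lambda^2}\qquad\text{and}\qquad\mathbb EN\le1+R^2e^{-\kappa\lambda^2}.$$

*If $\mathcal X$ is a polytope, then with the same probability the unique KKT point also has $\nu$ in the relative interior of $N_G$ and satisfies $\lambda_{\min}(Q_T)\ge\kappa\lambda$.*

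*Proof.* Let $\Pi$ be the projection onto $\mathcal X$, and let

$$F(u):=Q\,\Pi(u)+c+u-\Pi(u).$$

The map $u\mapsto\Pi(u)$ is a bijection from the zeros of $F$ to the KKT points. Since $F(u)-u$ is bounded, $F$ has degree one on every large ball.

The map $F$ is Lipschitz. By Rademacher's theorem and the area formula, for every $Q$ and almost every $c$, it is differentiable with a non-singular derivative at each of its zeros. Each zero is then isolated, and its local degree is the sign of the Jacobian determinant.

First, let $\mathcal X$ be a polytope. Consider the open sets $\operatorname{relint}G+\operatorname{relint}N_G$, one for each face. The complement of their union is a null set, so almost surely it contains no zero of $F$. On the set of the face $G$, the map $F$ is affine with determinant $\det Q_T$. The local degrees sum to one, so

$$N=1+2\,\#\{\text{KKT points with }\det Q_T<0\}. \tag{13}$$

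We apply Proposition 1(a) with $\varepsilon/12$ in place of $\varepsilon$. Together with Proposition 2(a), it shows that all KKT points satisfy $\lambda_{\min}(Q_T)\ge\kappa\lambda$ with probability at least $1-e^{-\kappa\lambda^2}$. On this event, $N=1$ by (13). Together with Proposition 2(b), it bounds the expectation of (13) by $1+R^2e^{-\kappa\lambda^2}$.

Now, let $\mathcal X$ be arbitrary. Choose polytopes $\mathcal X_k$ with $0\in\mathcal X_k\subseteq\mathcal X$ that converge to $\mathcal X$ in the Hausdorff distance. Their widths are at most $w$, and their values of $R$ are at most that of $\mathcal X$. Their maps $F_k$ converge to $F$ uniformly on compact sets. Each zero of $F$ has non-zero local degree, so any neighborhood of it contains a zero of $F_k$ for all large $k$. Hence, $N\le\liminf_kN_k$ almost surely, where $N_k$ counts the KKT points over $\mathcal X_k$. Since $N\ge1$, both bounds follow from Fatou's lemma. □

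### 3.3. Below the Threshold

Theorem 1 is an identity, so it also provides lower bounds.

THEOREM 3. *For every $\varepsilon\in(0,1)$, there are $C,\kappa>0$ with the following property. If Assumption 1 holds, $\mathcal X$ is a polytope, $w\ge C$, and $\lambda\le(1-\varepsilon)2w$, then*

$$\mathbb EN\ge\frac{\kappa}{w^3}\exp\left(\frac{\varepsilon^2w^2}{8R}\right).$$

*Proof.* Let $\mu:=(1-\varepsilon/2)w$ and $\mu':=(1-3\varepsilon/4)w$. We first locate $\alpha$ and $d$ under $\mathbb P_\mu$.

By (3), $s\alpha=\mu s-g^\top x-g_0$, where $x$ minimizes (CO). For large $w$, with probability at least $3/4$, we have $\omega(g)\ge(1-\varepsilon/8)w$ and $|g_0|\le\varepsilon w/8$. Comparing $x$ with a point that attains $\omega(g)$ then gives

$$s\alpha\le\mu-\omega(g)-g_0\le-\frac{\varepsilon w}4,\qquad\text{so}\qquad\alpha\le-\frac{\varepsilon w}{4R}.$$

By (7), the ratio of the densities of $\xi$ under $\mathbb P_\mu$ and $\mathbb P_{\mu'}$ is

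$$\Big(\frac\mu{\mu'}\Big)^d\exp\Big(-\frac{\mu^2-\mu'^2}2+(\mu-\mu')\alpha\Big).$$

If $\alpha\le0$ and $d\le\mu'^2$, this ratio is at most $e^{-(\mu-\mu')^2/2}$, because $\ln(\mu/\mu')\le(\mu-\mu')/\mu'$. Thus, $\mathbb P_\mu(\alpha\le0,\ d\le\mu'^2)\le1/4$ for large $w$. Consequently, with $\mathbb P_\mu$-probability at least $1/2$,

$$\alpha\le-\frac{\varepsilon w}{4R}\qquad\text{and}\qquad d>\mu'^2\ge\Big(\frac\lambda2+\frac{\varepsilon w}4\Big)^2.$$

On this event, $k=d-3$ satisfies $k-\lambda^2/4\ge\varepsilon^2w^2/32$. Lemma 2(c) and the inequality $\mu^{2k}/k!\le e^{\mu^2}$ give

$$\mu^{-d}\,\mathbb E_\mu\big[|\det M|\ \big|\ \xi\big]\ge\kappa\,\mu^{-3}e^{\lambda^2/4-\mu^2/2}.$$

We substitute this into (4) with $h=1$. By (11), the resulting exponent is at least $|\alpha|(\mu-\lambda/2)\ge\varepsilon^2w^2/(8R)$. □

Consider any sequence of polytopes that contain the origin, with $R$ bounded and $w\to\infty$, and suppose $\lambda/w\to\ell$. Theorems 2 and 3 show that $\mathbb EN\to1$ if $\ell>2$, and that $\mathbb EN$ grows at least exponentially in $w^2$ if $\ell<2$.

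REMARK 1. Theorem 3 concerns the expectation and does not assert that $N>1$ with high probability. Still, the constant $2$ cannot be lowered in the probability bound of Theorem 2. For a sufficiently large cube centered at the origin, $w=(1+o(1))\sqrt n$. If $\lambda\le(1-\varepsilon)2\sqrt n$, then $-Q^{-1}c$ is a feasible saddle point with high probability. □

## 4. Solution Method

Write $Q=Q^++Q^-$ with $Q^+,-Q^-\succeq0$. In our scaling, the mountain climbing procedure of Khademi and Marandi is

$$x^{(k+1)}\in\arg\min_{x\in\mathcal X}\big\{x^\top Q^+x+2x^\top Q^-x^{(k)}+2c^\top x\big\}. \tag{MC}$$

COROLLARY 1. *Under the assumptions of Theorem 2, the following holds with probability at least $1-e^{-\kappa\lambda^2}$. For every decomposition of $Q$ and every $x^{(0)}\in\mathcal X$, the sequence (MC) converges to the global minimizer $x^*$. If $\mathcal X$ is a polytope and $Q^+=LI_n$ with $L>0$, then for all sufficiently large $k$,*

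$$\|x^{(k+1)}-x^*\|\le\max\{0,\,1-\kappa\lambda/L\}\,\|x^{(k)}-x^*\|.$$

*Proof.* Let $H(x,y):=f(x)-(x-y)^\top Q^-(x-y)\ge f(x)$. The point $x^{(k+1)}$ minimizes $H(\cdot,x^{(k)})$, so $f(x^{(k+1)})\le H(x,x^{(k)})$ for all $x\in\mathcal X$. In particular, $f(x^{(k)})$ is non-increasing.

Any cluster point $\bar x$ therefore satisfies $H(\bar x,\bar x)=f(\bar x)\le H(x,\bar x)$ for all $x\in\mathcal X$. The gradient of $H(\cdot,\bar x)$ at $\bar x$ is $\nabla f(\bar x)$, so $\bar x$ is a KKT point. By Theorem 2, $\bar x=x^*$.

If $Q^+=LI_n$, then $x^{(k+1)}=\Pi\big(x^{(k)}-(Qx^{(k)}+c)/L\big)$. The argument of $\Pi$ converges to $x^*+\nu/L$, which lies in the open set $\operatorname{relint}G+\operatorname{relint}N_G$. So, the iterates eventually stay in $G$. There, each step multiplies the error by $I_d-Q_T/L\succeq0$. □

The width $w$ may not be available in practice. The next theorem shows that the objective value of a KKT point is enough to recognize the favorable regime.

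THEOREM 4. *For every $\varepsilon\in(0,1/3)$, there are $C,\kappa>0$ such that, under Assumption 1 with $\lambda\ge C$, the following holds with probability at least $1-e^{-\kappa\lambda^2}$. If a KKT point $x$ satisfies*

$$f(x)+\lambda\ \ge\ \varepsilon\lambda\,(1+\|x\|^2), \tag{14}$$

*then it is the only KKT point, and hence the global minimizer. Moreover, if $2w\le(1-3\varepsilon)\lambda$, then the global minimizer satisfies (14).*

*Proof.* We may assume $|\zeta|<\varepsilon\lambda/2$, which fails with probability at most $e^{-\kappa\lambda^2}$. By (2), a point satisfying (14) then has $\hat x^\top\tilde Q\hat x>\varepsilon\lambda/2$.

If $2w\le(1-\varepsilon^2/80)\lambda$, the first claim follows from Theorem 2. Otherwise, take the polytopes $\mathcal X_k$ from the proof of Theorem 2. Their widths converge to $w$, so for large $k$, Proposition 1(b) applies to them with $\varepsilon/2$ in place of $\varepsilon$. Almost surely, a KKT point over $\mathcal X$ with $\hat x^\top\tilde Q\hat x>\varepsilon\lambda/2$ gives such a point over every $\mathcal X_k$ with $k$ large. By Fatou's lemma, such a point exists with probability at most $e^{-\kappa\lambda^2}$.

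The last claim follows from (2) and Proposition 2(a), with $3\varepsilon$ in place of $\varepsilon$. □

Note that (14) asks the objective value to be large. Below the threshold, with high probability, no KKT point has such a large value.

## 5. Special Classes of Feasible Regions

### 5.1. Regions in Standard Form

A region in standard form usually does not contain the origin, but a translation often reduces it to Assumption 1.

COROLLARY 2. *Let $\mathcal K\subseteq\mathbb R^n$ be a self-dual convex cone, and let $\mathcal X=\{x\in\mathcal K: Ax=b\}$ be deterministic and compact, with $b\neq0$. Suppose that the least-norm solution $p$ of $Ax=b$ lies in $\mathcal K$. Let $Q=\lambda I_n+W$, and let $c\sim N(0,\tau^2I_n)$ be independent of $W$, where $\tau\ge0$. If $\varepsilon\in(0,1)$, $n\ge C$, and*

$$\lambda\ge(1+\varepsilon)\sqrt{2n},$$

*then (QO) has exactly one KKT point with probability at least $1-e^{-\kappa n}$.*

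*Proof.* Let $\sigma:=\sqrt{\tau^2+\|p\|^2}$, and write $x=p+\sigma y$ with $y\in\ker A$. As $p\perp\ker A$,

$$f(x)=f(p)+\sigma^2\big(y^\top Qy+2\bar c^\top y\big),$$

where $\bar c$ is the projection of $(Wp+c)/\sigma$ onto $\ker A$. This vector is standard Gaussian on $\ker A$ and independent of the restriction of $W$ to $\ker A$. So, the problem in $y$ satisfies Assumption 1. Its width is

$$\mathbb E\max_{x\in\mathcal X}\frac{g^\top(x-p)}{\sqrt{\tau^2+\|x\|^2}}\le\mathbb E\|\Pi_{\mathcal K}(g)\|+1\le\sqrt{n/2}+1,$$

where $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. The last step uses $\|\Pi_{\mathcal K}(g)\|^2+\|\Pi_{\mathcal K}(-g)\|^2=\|g\|^2$. Theorem 2 completes the proof. □

The corollary covers the unit simplex, the assignment polytope, and the positive semi-definite matrices of trace one. It also covers every polytope $\{x\ge0:Ax=Ae/2\}$ in which $A$ has a row of ones, since then $p=e/2$. These are the regions in the general experiments of Khademi and Marandi, although their matrices have a different eigenvalue distribution.

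Convexity on $\mathcal X$ requires $\lambda$ to be about $2\sqrt{\dim\mathcal X}$. So, the corollary reaches non-convex problems whenever $\dim\mathcal X$ exceeds $n/2$ by a fixed factor.

REMARK 2. Decision rules need not detect this regime. Let $\mathcal X$ be the unit simplex, $c=0$, and $\lambda=\ell\sqrt n$ with $\sqrt2<\ell<2$. By Lemma 2(a), the optimal value is positive with high probability.

By Theorem 3 of Khademi and Marandi, the hybrid decision rule gives the value of a linearized problem in $x$ and a matrix variable. The choice $(e/n,\,I_n/n)$ is feasible for that problem and has value

$$\frac{e^\top Qe}{n^2}+\frac{\operatorname{tr}(PQ^-P)}n,\qquad P:=I_n-\frac{ee^\top}n.$$

Since $PQ^-P\preceq0$ and $PQ^-P\preceq PQP$, the trace is at most the sum of the negative eigenvalues of $PQP$. By the semicircle law, with high probability the bound is at most a negative multiple of $\sqrt n$, for every decomposition. The doubly non-negative bound is also negative here (Bandeira et al. 2020, Theorem 3). Nevertheless, mountain climbing converges to the global minimizer. □

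### 5.2. Regions of Small Width

If $\mathcal X$ is the convex hull of $m$ points of the unit ball and contains the origin, then $w\le\sqrt{2\ln m}$. If $\mathcal X$ is the nuclear-norm unit ball of $k\times k$ matrices, then $w\le2\sqrt k=2n^{1/4}$. In the first case with $\ln m=o(n)$, and in the second case, Theorem 2 applies with $\lambda\to\infty$ and $\lambda=o(\sqrt n)$. The fraction of negative eigenvalues of $Q$ then tends to one half, and the KKT point is still unique with probability tending to one.

## 6. Conclusions

We studied QO problems with a shifted Gaussian Hessian and a Gaussian linear term, over compact convex sets containing the origin. An exact comparison with a convex problem shows that the KKT point is unique with high probability once the shift is large and exceeds $2w$ by a fixed factor. Mountain climbing is then a global method, and its limit can be checked by the test (14). For polytopes of bounded radius, $2w$ is the exact threshold for the expected number of KKT points.

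Three questions are not settled here. The first is whether, below the threshold, several KKT points exist with high probability for every such polytope. The second is whether mountain climbing needs only polynomially many iterations above the threshold. The third is how the threshold changes for other eigenvalue distributions.

## Appendix

### A. Proof of Lemma 2

(a) For unit vectors $u$ and $v$,

$$\mathbb E(u^\top W_du-v^\top W_dv)^2=4\big(1-(u^\top v)^2\big)\le4\|u-v\|^2=\mathbb E(2g^\top u-2g^\top v)^2.$$

The Sudakov–Fernique inequality states that, of two Gaussian processes with equal means, the one with smaller increments has the smaller expected maximum (Adler and Taylor 2007). This compares the two expectations. The maximum is $1$-Lipschitz in the Frobenius norm, and $W_d/\sqrt2$ is standard Gaussian for this norm. So, Gaussian concentration gives the first claim.

For the second claim, let $d\ge1$ and take $\phi(u)=\gamma u_1^2$ on the unit sphere. Writing $u=(u_1,u')$ and $g=(g_1,g')$, we have

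$$\gamma u_1^2+2g^\top u\le\theta(1-\|u'\|^2)+2|g_1|+2\|g'\|\|u'\|\le\theta+2|g_1|+\frac{\|g'\|^2}\theta.$$

The mean of the right-hand side is at most $\theta+2+d/\theta$.

(b) The case $d=0$ is trivial. The generating function of Kösters (2008), specialized to Gaussian entries, states that for $0\le z<1$,

$$\sum_{i\ge0}\mathbb E\det(\lambda I_i+W_i)^2\,\frac{z^i}{i!}=\frac{\exp\big(\lambda^2z/(1+z)\big)}{(1-z)^{5/2}(1+z)^{1/2}}.$$

All terms are non-negative. Hence, for $i\le d$,

$$\mathbb E\det(\lambda I_i+W_i)^2\le d!\,z^{-d}(1-z)^{-5/2}e^{\lambda^2z/(1+z)}.$$

We have $\det M=\det(\lambda I_d+W_d)-\gamma\det(\lambda I_{d-1}+W_{d-1})$, where $W_{d-1}$ is the trailing principal submatrix of $W_d$. The claim follows from Minkowski's inequality, the relation $z\mu^2=d$, and the bound $d!\le3\sqrt d\,d^de^{-d}$.

(c) Let $m_i:=\mathbb E|\det(\lambda I_i+W_i)|$. A determinant is affine in its first diagonal entry, and the slope is the complementary minor. Moreover, $\mathbb E|a+\zeta|\ge2/\sqrt\pi>1$ for $\zeta\sim N(0,2)$ and every real $a$. Hence,

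$$\mathbb E|\det M|\ge m_{d-1}\ge m_{d-2}\ge m_{d-3}.$$

Expanding the determinant shows that $H_i:=\mathbb E\det(\lambda I_i+W_i)$ satisfies $H_{i+1}=\lambda H_i-iH_{i-1}$. So, the $H_i$ are the monic Hermite polynomials in $\lambda$, and $|H_i|\le m_i$. Induction on this recurrence gives

$$k!\sum_{i\le k}\frac{H_i^2}{i!}=H_{k+1}^2-H_kH_{k+2}\le2m_{d-1}^2. \tag{15}$$

Mehler's formula states that, for $0\le z<1$,

$$S(z):=\sum_{i\ge0}\frac{H_i^2}{i!}z^i=\frac{\exp\big(\lambda^2z/(1+z)\big)}{\sqrt{1-z^2}}.$$

Let $t:=2/(k-\lambda^2/4)$. The function $y\mapsto e^{y}/(1+e^{y})$ has slope at most $1/4$, so $S(e^{-t})\le\sqrt2\,e^{t\lambda^2/4}S(e^{-2t})$. The terms of $S(e^{-2t})$ with $i>k$ therefore sum to at most

$$e^{-tk}S(e^{-t})\le\sqrt2\,e^{-2}S(e^{-2t})\le\tfrac12S(e^{-2t}).$$

It follows that

$$\sum_{i\le k}\frac{H_i^2}{i!}\ge\frac12S(e^{-2t})\ge\frac12\exp\Big(\frac{\lambda^2}2-\frac{\lambda^2t}2\Big).$$

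Combining this with (15) completes the proof. □

## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer, New York.

Ahmadi, A. A. and Zhang, J. (2022). On the complexity of finding a local minimizer of a quadratic function over a polytope. *Mathematical Programming*, 195:783–792.

Akjouj, I., Hachem, W., Maïda, M., and Najim, J. (2023). Equilibria of large random Lotka–Volterra systems with vanishing species: a mathematical approach. arXiv:2302.07820.

Amelunxen, D., Lotz, M., McCoy, M. B., and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3:224–294.

Bandeira, A. S., Kunisky, D., and Wein, A. S. (2020). Average-case integrality gap for non-negative principal component analysis. arXiv:2012.02243.

Belius, D., Černý, J., Nakajima, S., and Schmidt, M. A. (2022). Triviality of the geometry of mixed p-spin spherical Hamiltonians with external field. *Journal of Statistical Physics*, 186:12.

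Bunin, G. (2017). Ecological communities with Lotka–Volterra dynamics. *Physical Review E*, 95:042414.

Chen, X. (2026). Singleton optimality in standard quadratic programs with the GOE. arXiv:2605.18620.

Chen, X., Peng, J., and Zhang, S. (2013). Sparse solutions to random standard quadratic optimization problems. *Mathematical Programming*, 141:273–293.

Diederich, S. and Opper, M. (1989). Replicators with random interactions: a solvable model. *Physical Review A*, 39:4333–4336.

Facchinei, F. and Pang, J.-S. (2003). *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, New York.

Fyodorov, Y. V. (2004). Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. *Physical Review Letters*, 92:240601.

Fyodorov, Y. V. and Le Doussal, P. (2014). Topology trivialization and large deviations for the minimum in the simplest random optimization. *Journal of Statistical Physics*, 154:466–490.

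Huang, B. and Sellke, M. (2023). Strong topological trivialization of multi-species spherical spin glasses. arXiv preprint.

Khademi, A. and Marandi, A. Quadratic optimization through the lens of adjustable robust optimization. Manuscript.

Konno, H. (1976). A cutting plane algorithm for solving bilinear programs. *Mathematical Programming*, 11:14–27.

Kösters, H. (2008). On the second-order correlation function of the characteristic polynomial of a real symmetric Wigner matrix. *Electronic Communications in Probability*, 13:435–447.

McCoy, M. B. and Tropp, J. A. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete & Computational Geometry*, 51:926–963.

Montanari, A. and Richard, E. (2016). Non-negative principal component analysis: message passing algorithms and sharp asymptotics. *IEEE Transactions on Information Theory*, 62:1458–1484.

Montanari, A. and Saeed, B. (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

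Pardalos, P. M. and Vavasis, S. A. (1991). Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1:15–22.

Thrampoulidis, C., Oymak, S., and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. In *Proceedings of the 28th Conference on Learning Theory*, pages 1683–1709.
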